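\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}
\title{Linear stability for Gaussian maxima\\from the upper tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Paatur proved that if a compact set of unit vectors in $\R^k$ carries an
isotropic measure, then its Gaussian mean width exceeds that of an
orthonormal basis by an amount comparable, for fixed $k$, to its Hausdorff
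distance from the nearest such basis. We give a shorter proof.
The Brascamp--Lieb inequality reduces the problem to the part of the
maximum above one high level, where two pointwise estimates suffice.
The argument needs no classification of equality cases, no compactness in
the space of sets, and no second-order analysis. It also makes the lower
constant effective: one may take $k^{-Ck^2}$ with $C$ absolute.
\end{abstract}

\section{Introduction and main results}

Fix $k\ge2$ and let $g\sim N(0,I_k)$. The support function and the Gaussian
mean width of a nonempty compact set $S\subset S^{k-1}$ are
\[
 h_S(x)=\max_{u\in S}\ip{x}{u},\qquad w(S)=\E h_S(g).
\]
Following \cite{Paatur}, say that $S$ is \emph{admissible} when some positive
Borel measure $\mu$ on $S$, not necessarily of full support, satisfies
\begin{equation}\label{eq:isotropy}
 \int_S uu^{\T}\,d\mu(u)=I_k.
\end{equation}
Such a measure has mass $k$, and $\int\ip{x}{u}^2\,d\mu(u)=1$ for each
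unit vector $x$.

We regard an orthonormal basis $B$ as a set of $k$ points. Its width is
$a_k=\E\max_{j\le k}g_j$. With $d_H$ the Euclidean Hausdorff distance, set
\[
 \delta(S)=\min_{B\text{ orthonormal basis}}d_H(S,B),\qquad
 \Delta(S)=w(S)-a_k,\qquad r_k=\E\norm g\le\sqrt k.
\]
Our purpose is to give a simple proof of the following result. Apart from
the value of $c_k$, it is the main theorem of Paatur
\cite[Theorem~1.1]{Paatur}.

\begin{theorem}[Linear stability]\label{thm:stability}
Let $k\ge2$. All admissible sets $S\subset S^{k-1}$ obey
\begin{equation}\label{eq:stability}
 c_k\delta(S)\le\Delta(S)\le r_k\delta(S),
\end{equation}
where $c_k=k^{-Ck^2}$ and $C$ is an absolute constant. In each dimension
there are admissible sets $S_n$ with $0<\delta(S_n)\downarrow0$ and
$\Delta(S_n)\asymp_k\delta(S_n)$, so the exponent one cannot be improved.
\end{theorem}

The proof compares $S$ with a basis through an intermediate set. We pick
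a set $V$ of $k$ separated points of $S$ and put $\eps=d_H(S,V)$. Isotropy
places $V$ within $O_k(\eps)$ of an orthonormal basis $B$. Passing from $B$
to $V$ may lose width, and passing from $V$ to $S$ gains width. Both effects
can be of order $\eps$, so it is not evident which is larger. The comparison
becomes easy if we count only the part of the maximum above a high level
$t$. A gain requires just one coordinate to exceed $t$, and is at least
$\eps e^{-t^2/2-O_k(t)}$. A loss requires two separated coordinates to exceed
$t$ together, and is $O_k(\eps e^{-t^2/2-t^2/(16k)})$. A single choice of
$t=t(k)$ therefore works for every $\eps$, small or large.

Theorem~\ref{thm:stability} yields the divisibility gap of
\cite[Theorem~1.2]{Paatur}. For $N\ge k$, let $L_{N,k}$ be the infimum of
$\E\max_iX_i$ over $X\sim N(0,R)$, where $R$ is an $N\times N$ correlation
matrix of rank $k$ whose nonzero eigenvalues are equal.

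\begin{corollary}[Divisibility gap]\label{cor:gap}
Let $N\ge k\ge2$. When $k\mid N$, we have $L_{N,k}=a_k$, and $R$ attains
this value if and only if, up to reordering the indices, it is a direct sum
of $k$ all-ones matrices of size $N/k$. When $k\nmid N$, we have
$L_{N,k}-a_k\ge c_k/\sqrt{kN}$; if also $N\ge2k^2$, then
$L_{N,k}-a_k\le2r_k\sqrt{k/N}$.
\end{corollary}

The proof of the theorem occupies Sections~\ref{sec:domination}--\ref{sec:stability}.
The deduction of the corollary is recalled in Section~\ref{sec:gap}. We do
not revisit the remaining results of \cite{Paatur}, such as the planar
asymptotics.

\subsection{Relation to earlier work}

The only earlier proof of linear stability in this setting that we know of
is Paatur's. It has a local and a global part. Near a basis, estimates for
the masses and barycenters of clusters reduce the loss to second order.
Away from the bases, it combines a classification of equality cases with
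Hausdorff compactness of the admissible class, which leaves $c_k$
ineffective. We replace both parts by the comparison at level $t$. The
equality case is then a consequence of the theorem.

Several ingredients come from \cite{Paatur}. We keep its derivation of
stochastic domination from the geometric Brascamp--Lieb inequality
\cite{BL,Ball,Barthe}; for symmetric bodies this use of the inequality goes
back to Schechtman and Schmuckenschl\"ager \cite{SS}. The example showing
optimality and the argument of Section~\ref{sec:gap} are also Paatur's.
Moreover, the equality proof in \cite[Proposition~2.1]{Paatur} counts the
directions of a fixed finite set from its tail as $t\to\infty$. Our argument
can be read as a quantitative form of that count which stays uniform when
directions merge.

The choice of $V$ is the greedy selection of Dvoretzky and Rogers
\cite{DR}. B\"or\"oczky, Fodor, and Hug \cite{BFH} use $k$ well-spread
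vectors together with the farthest remaining one in their stability theory
for even isotropic measures, where the extremizer is a cross-polytope.
Their Lemma~2.3 is a version of the approximation in our
Lemma~\ref{lem:selection} for finite families and small $\eps$. We obtain the
approximation from the orthogonal polar factor of a matrix, a device applied
to cluster barycenters in \cite[Lemma~3.2]{Paatur}. Finally, the observation
that overlaps of high excursions force $\norm g$ to be unusually large is
familiar from the tube method; see \cite{Adler}.

\section{Stochastic domination and truncation}\label{sec:domination}

The one substantial result we quote is the geometric Brascamp--Lieb
inequality \cite{Ball,Barthe}. If finitely many unit vectors $u_i$ and weights
$d_i>0$ satisfy $\sum_id_iu_iu_i^{\T}=I_k$, and $f_i\ge0$ are integrable
on $\R$, then
\begin{equation}\label{eq:BL}
 \int_{\R^k}\prod_if_i(\ip{x}{u_i})^{d_i}\,dx
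 \le\prod_i\Bigl(\int_\R f_i\Bigr)^{d_i}.
\end{equation}
It allows us to replace $w$ by the truncated width
\[
 w_t(S)=\E\,(h_S(g)-t)_+.
\]

\begin{lemma}[Truncation]\label{lem:truncation}
If $S$ is admissible, $B$ is an orthonormal basis, and $t\in\R$, then
$\Delta(S)\ge w_t(S)-w_t(B)$.
\end{lemma}

\begin{proof}
By \eqref{eq:isotropy}, $I_k/k$ lies in the convex hull of the compact set
$\{uu^{\T}:u\in S\}$. So $\sum_id_iu_iu_i^{\T}=I_k$ for finitely many
$u_i\in S$ and $d_i>0$ with $\sum_id_i=k$. In \eqref{eq:BL}, let every $f_i$
be the standard normal density multiplied by the indicator of
$(-\infty,s]$. As $\sum_id_i\ip{x}{u_i}^2=\norm x^2$, we get
\[
 \Prob\{h_S(g)\le s\}\le\Prob\{\max_i\ip{g}{u_i}\le s\}
 \le\Prob\{g_1\le s\}^k=\Prob\{h_B(g)\le s\}
\]
for every $s$. Hence $\E\min\{h_S(g),t\}\ge\E\min\{h_B(g),t\}$. Now use
$h=\min\{h,t\}+(h-t)_+$.
\end{proof}

\section{First-order control of separated directions}\label{sec:selection}

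Call a set $V=\{v_1,\ldots,v_k\}$ of unit vectors \emph{separated} if
$\norm{v_i-v_j}\ge1/\sqrt k$ whenever $i\ne j$. Orthonormal bases are
separated.

\begin{lemma}[Selection]\label{lem:selection}
Every admissible $S$ contains a separated set $V=\{v_1,\ldots,v_k\}$.
With $\eps=d_H(S,V)$, there is an orthonormal basis
$B=\{q_1,\ldots,q_k\}$ such that
\begin{equation}\label{eq:close}
 \norm{v_j-q_j}\le2\sqrt k\,\eps\qquad(1\le j\le k).
\end{equation}
In particular, $\delta(S)\le\eps+2\sqrt k\,\eps\le3\sqrt k\,\eps$.
\end{lemma}

\begin{proof}
For $j=1,\ldots,k$ in turn, take a unit vector $x$ orthogonal to
$v_1,\ldots,v_{j-1}$. Since $\int\ip{x}{u}^2\,d\mu=1$ and $\mu(S)=k$, some
$v_j\in S$ has $|\ip{x}{v_j}|\ge1/\sqrt k$. For $i<j$ this gives
$\norm{v_j-v_i}\ge|\ip{x}{v_j-v_i}|\ge1/\sqrt k$.

Let $v(u)$ be the point of $V$ nearest to $u\in S$, with ties resolved by
the least index. Put $D_j=\mu\{u:v(u)=v_j\}$, and let $A$ be the square matrix
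with columns $\sqrt{D_j}\,v_j$. For a unit vector $x$, the functions
$u\mapsto\ip{x}{v(u)}$ and $u\mapsto\ip{x}{u}$ differ by at most $\eps$, and
their $L^2(\mu)$ norms are $\norm{A^{\T}x}$ and $1$. Thus every singular
value of $A$ is within $\sqrt k\,\eps$ of $1$. Replacing the singular values
by $1$ gives an orthogonal matrix $Q$ with
$\norm{A-Q}_{\mathrm{op}}\le\sqrt k\,\eps$. Its columns satisfy
$\norm{\sqrt{D_j}\,v_j-q_j}\le\sqrt k\,\eps$. Comparing lengths, we also have
$|\sqrt{D_j}-1|\le\sqrt k\,\eps$, and \eqref{eq:close} follows.
\end{proof}

\section{Proof of linear stability}\label{sec:stability}

Let $S$ be admissible, and take $V$, $B$, and $\eps$ from
Lemma~\ref{lem:selection}. We bound the loss from $B$ to $V$ and then the
gain from $V$ to $S$.

\begin{lemma}[Loss]\label{lem:loss}
For $t>0$ and $A_k=2k^2(8k)^{(k+1)/2}$,
\[
 w_t(B)-w_t(V)\le A_k\,\eps\,e^{-t^2/2-t^2/(16k)}.
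\]
\end{lemma}

\begin{proof}
Add up the numbers $(\ip{x}{v_j}-t)_+$, leaving out the largest one:
\[
 F_V(x)=\min_i\sum_{j\ne i}(\ip{x}{v_j}-t)_+.
\]
Each $\ip{g}{v_j}$ is standard normal, so
$w_t(V)=k\,\E(g_1-t)_+-\E F_V(g)$. The same holds for $B$, whence
\[
 w_t(B)-w_t(V)=\E\,[F_V(g)-F_B(g)].
\]
By \eqref{eq:close}, $|F_V(x)-F_B(x)|\le2k^{3/2}\eps\norm x$ for all $x$.

Since $F_B\ge0$, only points with $F_V(x)>0$ can contribute positively. At
such a point $\ip{x}{v_i}>t$ and $\ip{x}{v_j}>t$ for some $i\ne j$.
Separation gives $\norm{v_i+v_j}^2\le4-1/k$, so
$4t^2\le(4-1/k)\norm x^2$. In particular $\norm x\ge t$, and
\[
 \frac{\norm x^2}2\ge\frac{t^2}2+\frac{\norm x^2}{8k}
 \ge\frac{t^2}2+\frac{t^2}{16k}+\frac{\norm x^2}{16k}.
\]
Inserting this in the Gaussian density yields
\[
 w_t(B)-w_t(V)\le2k^{3/2}\eps\,e^{-t^2/2-t^2/(16k)}
 \int_{\R^k}\norm x\,e^{-\norm x^2/(16k)}\frac{dx}{(2\pi)^{k/2}}.
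\]
By scaling, the integral equals $(8k)^{(k+1)/2}r_k$, and $r_k\le\sqrt k$.
\end{proof}

\begin{lemma}[Gain]\label{lem:gain}
Let $b_k$ be the volume of the unit ball of $\R^k$ divided by
$(2\pi)^{k/2}$. For $t\ge16\sqrt k$,
\[
 w_t(S)-w_t(V)\ge b_k\,\eps\,e^{-(t+4)^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\eps>0$. Let $u$ be a point of $S$ farthest from $V$, write
$\rho_j=\norm{u-v_j}$, and relabel so that $\rho_1=\eps=\min_j\rho_j$.
For $j\ge2$, separation gives $2\rho_j\ge\rho_1+\rho_j\ge1/\sqrt k$, and so
$t\rho_j\ge8$. Consider the ball of radius one formed by the points
\[
 x=(t+1)u+2\,\frac{u-v_1}{\eps}+y,\qquad\norm y\le1.
\]
Because $\ip{u}{u-v_j}=\rho_j^2/2$, every such $x$ satisfies
\begin{align*}
 \ip{x}{u}&\ge(t+1)+\eps-1=t+\eps,\\
 \ip{x}{u-v_1}&\ge2\eps-\eps=\eps,\\
 \ip{x}{u-v_j}&\ge t\rho_j^2/2-3\rho_j\ge\rho_j\ge\eps\qquad(j\ge2).
\end{align*}
Thus $h_S(x)\ge\max\{h_V(x),t\}+\eps$ on the ball. The function
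$(h_S-t)_+-(h_V-t)_+$ is therefore at least $\eps$ there, and it is
nonnegative everywhere since $V\subset S$. The ball lies in
$\{\norm x\le t+4\}$, so its Gaussian measure is at least
$b_ke^{-(t+4)^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Choose $t\ge16\sqrt k$, depending only on $k$, so large that
\begin{equation}\label{eq:level}
 \frac{t^2}{16k}\ge4t+8+\log\frac{2A_k}{b_k}.
\end{equation}
The bound in Lemma~\ref{lem:loss} is then at most half of the bound in
Lemma~\ref{lem:gain}. By Lemmas~\ref{lem:truncation} and~\ref{lem:selection},
\[
 \Delta(S)\ge w_t(S)-w_t(B)\ge\frac{b_k}2\,e^{-(t+4)^2/2}\,\eps
 \ge\frac{b_ke^{-(t+4)^2/2}}{6\sqrt k}\,\delta(S).
\]
This is the lower bound. To estimate its constant, note that the unit ball
contains a cube of side $2/\sqrt k$. Hence $\log(1/b_k)$, like $\log A_k$, is
$O(k\log k)$. We may therefore take $t$ to be a large absolute multiple of
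$k\sqrt{\log k}$, and the constant is at least $k^{-Ck^2}$.

For the upper bound, let $B'$ be a basis nearest to $S$ and take
expectations in $h_S(g)\le h_{B'}(g)+\delta(S)\norm g$.

For optimality, let $S^\theta$ be the union of the standard basis and its
rotation through an angle $\theta\in(0,\pi/4]$ in the first two coordinates.
The average of the counting measures of the two bases is isotropic, and
$\delta(S^\theta)\le\theta$. The set has $k+2$ points, at mutual distances at
least $2\sin(\theta/2)$. Given any basis, two of these points share a nearest
basis vector, so $\delta(S^\theta)\ge\sin(\theta/2)$. In view of
\eqref{eq:stability}, the angles $\theta=4^{-n}$ give the required sequence.
\end{proof}

\section{Tight frames and the divisibility gap}\label{sec:gap}

This section condenses \cite[Section~5]{Paatur} and plays no part in the
proof of Theorem~\ref{thm:stability}.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
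By the spectral theorem, the matrices $R$ in question are the Gram matrices
of unit vectors $u_1,\ldots,u_N\in\R^k$ with
\begin{equation}\label{eq:frame}
 \sum_iu_iu_i^{\T}=(N/k)I_k.
\end{equation}
The set $S=\{u_i\}$ is admissible, and $\E\max_iX_i=w(S)$. By
Theorem~\ref{thm:stability}, $w(S)\ge a_k$, with equality exactly when $S$ is
an orthonormal basis. In that case \eqref{eq:frame} says that each basis
vector occurs $N/k$ times. This settles the case $k\mid N$.

Now let $k\nmid N$. Take a basis nearest to $S$ and assign each $u_i$ to a
basis vector within distance $\delta(S)$. Some basis vector $q$ receives at
most $(N-1)/k$ indices, and all other indices have
$|\ip{u_i}{q}|\le\delta(S)$. So \eqref{eq:frame} gives
$N/k\le(N-1)/k+N\delta(S)^2$. Thus $\delta(S)\ge1/\sqrt{kN}$, and the lower
bound follows from \eqref{eq:stability}.

Finally, let $N=mk+r\ge2k^2$ with $0<r<k$, so that $m\ge2k$. Put $p=k-r$ and
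$P=\lfloor(m+1)/(2k)\rfloor\ge(m+1)/(4k)$, and let $e_1,\ldots,e_k$ be the
standard basis. Form a list $z_0,\ldots,z_m$ from $P$ copies of each vector
$\pm e_l/\sqrt{2kP}$, $l\le p$, padded with zeros. Take $m$ copies of each
$e_l$, $l\le p$, together with the vectors
\[
 u_{ij}=\sqrt{1-\norm{z_i}^2}\,e_j+z_i\qquad(0\le i\le m,\ p<j\le k).
\]
These are $N$ unit vectors. By the sign symmetry, the sum of their outer
products is diagonal. Its entries are $m+r/k$ and $m+1-p/k$, both equal to
$N/k$, so \eqref{eq:frame} holds. Since
$\norm{u_{ij}-e_j}^2\le2\norm{z_i}^2\le4/(m+1)\le4k/N$, the upper bound in
\eqref{eq:stability} completes the proof.
\end{proof}

\section{Further questions}

We have made no attempt to optimize $c_k$. Its small size comes from the high
level in \eqref{eq:level}, which reflects the weak separation $1/\sqrt k$ and
the crude Gaussian estimates in Section~\ref{sec:stability}. The argument
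given here does not decide whether $1/c_k$ can be bounded by a polynomial in
$k$. Such a bound would suit the applications to growing rank suggested in
\cite{Paatur}.

\end{document}
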